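# Gradient Noise and Communication Noise Compound: Tight Cost Bounds for Scheduled S-NEAR-DGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** S-NEAR-DGD alternates stochastic gradient steps with rounds of inexact, error-corrected consensus. Its known error bounds for smooth, strongly convex problems contain separate terms for the two sources of noise. We determine what the method can achieve when its steplengths (within the usual range), its numbers of rounds and its doubly stochastic weights follow an arbitrary predetermined schedule. With only one noise present, mean squared error $\varepsilon$ costs $O(1/\varepsilon)$ operations. With both present and heterogeneous objectives, the best schedule needs $\Theta(\varepsilon^{-3/2})$ consensus rounds in the worst case. For any fixed condition number of at least $3$ and small $\varepsilon$, our upper and lower bounds also match in both noise levels, the heterogeneity and the number of nodes. Their constants are the same on every connected graph. The lower bound uses Gaussian errors, and it extends to probabilistic quantization when all self-weights are at least $4/5$. Without error correction we prove that $\Omega(\varepsilon^{-2})$ rounds are needed, which matches the known rate.

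## I. Introduction

In many networked systems, a common decision must be computed from data that stay where they were collected. The standard model has $n\ge2$ nodes on a connected, undirected graph $\mathcal G(\mathcal V,\mathcal E)$. Node $i$ has access to a function $f_i$, and the network seeks

$$x^\star=\arg\min_{x\in\mathbb R^p}\sum_{i=1}^n f_i(x).\tag{1}$$

Gradients are often sampled and messages are often quantized. The S-NEAR-DGD method of Iakovidou and Wei [1], which extends NEAR-DGD [2], tolerates both errors. It follows each stochastic gradient step with several consensus rounds, in which every sender compensates for its own quantization error. When the number of rounds per step grows, the limiting mean squared error of the network average is shown in [1] to be

$$O\left(\frac{\alpha\sigma_g^2}{n\mu}+\frac{\kappa^2\sigma_c^2}{1-\beta^2}\right).\tag{2}$$

Here $\alpha$ is the steplength, $\mu$ the strong convexity constant, $\kappa$ the condition number and $1-\beta$ the spectral gap. The gradient and communication errors have variances at most $\sigma_g^2$ and $\sigma_c^2$.

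The method is designed to be tuned, and (2) suggests that the two errors can be handled one at a time: small steplengths suppress the first, and small consensus weights should suppress the second. This paper determines how far such tuning can go. It removes the error neighborhood, and it removes the spectral gap from the leading cost. However, removing both errors costs polynomially more than removing either one.

### A. Literature review

*1) Distributed optimization with inexact communication.* The error-corrected consensus update was analyzed by Frasca et al. [3]. Decreasing weights are a classical remedy for noisy consensus [4], [5], and $1/t$ is the best rate over gain sequences in the model of [6].

For optimization without error correction, decreasing weights lead to two-time-scale methods [7], [8]. With both noises, the best rate we know for these methods is a mean squared error of $O(T^{-1/2})$ after $T$ iterations, with constants that depend on the spectral gap [9], [10]. Michelusi [10] poses the problem of finding the cheapest schedule. He optimizes an upper bound on the error and leaves consensus-only rounds for future work. Wang and Başar [11] combine decreasing weights with the error-corrected update and prove convergence. We are not aware of a lower bound over all schedules that captures the joint effect of the two noises.

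Methods that store additional vectors and quantize differences, or that refine the quantizer, can be faster [12], [13]. They lie outside the class studied here.

*2) Stochastic gradients and local steps.* Our upper bound uses recursions for the average and the disagreement that are standard for decentralized SGD [14]. The use of a piecewise quadratic function to turn fluctuations into bias comes from lower bounds for local SGD [15], [16]. The exponent $2/3$ appears in upper bounds for nonlinear two-time-scale stochastic approximation [17]. In that setting, an example in [18] shows that a nonsmooth coupling can slow convergence. Fitting a steplength schedule to a spectrum was proposed for SGD on quadratics in [19], and our consensus weights follow a related principle.

### B. Contributions

Let $\zeta>0$ bound the root mean square of the local gradients at $x^\star$, and set

$$u(\varepsilon)=\frac{\zeta}{\mu\sqrt\varepsilon},\qquad v(\varepsilon)=\frac{\sigma_g^2}{\mu^2n\varepsilon},\qquad M(\varepsilon)=1+\min\{u(\varepsilon),v(\varepsilon)\}.\tag{3}$$

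We consider predetermined schedules with steplengths in the range of [1] and arbitrary doubly stochastic matrices. For fixed $\kappa\ge3$ and small $\varepsilon$, we prove that the optimal worst-case number of consensus rounds has order

$$\frac{\sigma_c^2}{\varepsilon}\,M(\varepsilon).$$

- **Lower bound (Theorem III.7).** A single scalar instance with Gaussian errors forces this many rounds on every schedule, even on a complete graph and even if the iterates are averaged over time.
- **Upper bound (Theorem III.8).** An explicit schedule attains the bound on every connected graph, using weights built from a spanning tree. When $\sigma_g>0$, it also uses the optimal order of gradient steps as $\varepsilon\to0$.
- **Quantization (Corollary III.10).** For $\sigma_g>0$, the lower bound persists for the quantizer used in [1], provided that all self-weights are at least $4/5$. Our optimal schedule meets this condition.
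- **No error correction (Theorem A.1).** The uncorrected update needs order $\sigma_c^2M^2/(n\varepsilon)$ rounds on every graph, and order $n\sigma_c^2M^2/\varepsilon$ on a path.

| Errors present | Error correction | Optimal number of operations |
|---|---|---|
| Gradient only | not needed | $\Theta(\varepsilon^{-1})$, classical |
| Communication only | yes | $\Theta(\varepsilon^{-1})$ |
| Both | yes | $\Theta(\varepsilon^{-3/2})$ |
| Both | no | $\Omega(\varepsilon^{-2})$, matching [9], [10] |

*Table I. Worst-case cost of the best predetermined schedule as $\varepsilon\to0$, for $\kappa\ge3$ and $\zeta>0$.*

The exponent $3/2$ arises as follows. Gradient noise forces many short steps, during which the nodes drift apart. They must be averaged again about $\varepsilon^{-1/2}$ times, and each accurate averaging takes about $\varepsilon^{-1}$ noisy rounds. The main task in the lower bound is to exclude schedules that are accurate only at the end.

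Section II defines the method, Section III contains the analysis, and Section IV concludes. The Appendix treats the uncorrected update.

### C. Notation

We write $\mathbf x=(x_1,\dots,x_n)$ for a collection of local vectors and $\bar x$ for their average. An $n\times n$ matrix acts on $\mathbf x$ blockwise, and $\mathbf I$ is the identity. The Euclidean norm is $\|\cdot\|$. For random $\mathbf x$ we define

$$E(\mathbf x)=\mathbb E\|\bar x-x^\star\|^2,\qquad D(\mathbf x)=\frac1n\sum_i\mathbb E\|x_i-\bar x\|^2,\qquad |\mathbf x|_1=\frac1n\sum_i\mathbb E\|x_i\|.$$

The mean squared error of the nodes is $E(\mathbf x)+D(\mathbf x)$. Doubly stochastic matrices, which are nonnegative by definition, do not increase $|\cdot|_1$. The letter $c$ denotes positive absolute constants, and $C_\kappa$ denotes constants that depend only on $\kappa$.

## II. The scheduled S-NEAR-DGD method

**Assumption II.1 (Local objectives).** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.

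**Assumption II.2 (Heterogeneity and initial point).** For constants $\zeta,R>0$, we have $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le\zeta^2$, and all nodes start at a common point within distance $R$ of $x^\star$.

**Assumption II.3 (Inexact operators).** Gradients pass through a random operator $\mathcal T_g$, and messages pass through a random operator $\mathcal T_c$. Given the past, the errors made in one operation are independent across nodes and have mean zero. Their conditional second moments are at most $\sigma_g^2$ and $\sigma_c^2$, respectively.

We denote gradient errors by $\boldsymbol\xi$ and communication errors by $\boldsymbol\eta$.

**Example 1 (Probabilistic quantizer).** Round a scalar to one of the two adjacent multiples of $1/\Delta$, with probabilities that make the result unbiased. This operator, used in [1], satisfies Assumption II.3 with $\sigma_c=1/(2\Delta)$.

A *schedule* is a deterministic choice of the following:

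- a number $K$ of iterations, with steplengths $\alpha_0,\dots,\alpha_{K-1}\in[0,2/(\mu+L)]$;
- for each $k$, a number $t(k)\ge0$ of consensus rounds;
- for each round, a doubly stochastic matrix $\mathbf W_{k,j}$ whose off-diagonal entries vanish outside $\mathcal E$.

The schedule may depend on $\varepsilon$, on the graph and on all the constants above. Iteration $k$ is

$$\begin{aligned}
x^0_{i,k}&=x_{i,k}-\alpha_k\,\mathcal T_g[\nabla f_i(x_{i,k})],\\
\mathbf x^j_k&=\mathbf x^{j-1}_k+(\mathbf W_{k,j}-\mathbf I)\,\mathbf q^j_k,\qquad q^j_{i,k}=\mathcal T_c[x^{j-1}_{i,k}],\quad 1\le j\le t(k),\\
\mathbf x_{k+1}&=\mathbf x_k^{t(k)}.
\end{aligned}\tag{4}$$

With a constant steplength and a constant matrix, this is Algorithm 1 of [1]. A consensus round can be written as

$$\mathbf x\ \mapsto\ \mathbf W\mathbf x+(\mathbf W-\mathbf I)\boldsymbol\eta,\tag{5}$$

so it preserves the average.

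The total number of rounds is $N=\sum_kt(k)$. As in [1], [2], the cost is $c_gK+c_cN$ for given prices $c_g,c_c>0$. A schedule is *$\varepsilon$-accurate* if $E(\mathbf x_K)+D(\mathbf x_K)\le\varepsilon$ whenever Assumptions II.1–II.3 hold.

## III. Convergence Analysis

### A. Preliminaries

The three lemmas in this subsection prepare the upper bound. The first describes a gradient step, and the other two describe a block of consensus rounds.

**Lemma III.1 (Gradient step).** *Let $\mathbf y$ result from $\mathbf x$ by a stochastic gradient step of length $\alpha\le1/L$. Then*

$$E(\mathbf y)\le(1-\alpha\mu)E(\mathbf x)+\alpha\mu\kappa^2D(\mathbf x)+\frac{\alpha^2\sigma_g^2}{n},\tag{6}$$

$$D(\mathbf y)\le\Big(\sqrt{D(\mathbf x)}+\alpha\zeta+\alpha L\sqrt{E(\mathbf x)}\Big)^2+\alpha^2\sigma_g^2.\tag{7}$$

*Proof.* By Assumption II.3, the gradient errors contribute at most the last term of each bound. It remains to treat the exact step.

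Each map $T_i(x)=x-\alpha\nabla f_i(x)$ is $(1-\alpha\mu)$-Lipschitz, and $\frac1n\sum_iT_i$ fixes $x^\star$. Let $d=\frac1n\sum_i\|x_i-\bar x\|^2$. The averages of the points $T_i(x_i)$ and of the points $T_i(\bar x)$ differ by at most $\alpha L\sqrt d$. Hence

$$\Big\|\frac1n\sum_iT_i(x_i)-x^\star\Big\|\le(1-\alpha\mu)\|\bar x-x^\star\|+\alpha\mu\cdot\kappa\sqrt d .$$

Convexity of the square gives (6).

For (7), write $T_i(x_i)=[T_i(x_i)-T_i(\bar x)]+\bar x-\alpha\nabla f_i(\bar x)$. Subtracting the network average is an orthogonal projection, and it removes the middle term. The other two terms have root mean square at most $\sqrt{D(\mathbf x)}$ and $\alpha(\zeta+L\sqrt{E(\mathbf x)})$. ∎

Let $\boldsymbol\Lambda$ be a Laplacian of $\mathcal G$ with positive edge weights and eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. Define

$$\chi=\frac{\lambda_{n-1}}{\lambda_1},\qquad h(s)=\Big(\frac1n\sum_i\lambda_i^2e^{-2s\lambda_i}\Big)^{1/2},\qquad \ell=\int_0^\infty h(s)\,ds.$$

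Thus $\ell$ is the length of the curve $s\mapsto e^{-s\boldsymbol\Lambda}$ in the Frobenius norm divided by $\sqrt n$. Our consensus block follows this curve in steps of nearly equal length, subject to a cap on the weights.

**Lemma III.2 (Consensus block).** *Let $\theta\in(0,1)$ and $\nu>0$. There is a block of at most*

$$\frac{2\ell^2\sigma_c^2}{\nu}+5\chi\ln\frac1\theta+1$$

*rounds whose input $\mathbf y$ and output $\mathbf x$ satisfy $\bar x=\bar y$ and $D(\mathbf x)\le\theta^2D(\mathbf y)+\nu$. Its matrices have the form $\mathbf I-\gamma\boldsymbol\Lambda$, with diagonal entries at least $4/5$.*

*Proof.* Set $\rho=4\nu/(5\ell\sigma_c^2)$, with $\rho=\infty$ if $\sigma_c=0$. Starting from $s_0=0$, let

$$\gamma_j=\min\Big\{\frac1{5\lambda_{n-1}},\frac{\rho}{h(s_{j-1})}\Big\},\qquad s_j=s_{j-1}+\gamma_j .$$

The $\gamma_j$ are nondecreasing, so there is a first $m$ with $\lambda_1s_m\ge\ln(1/\theta)$. The block uses these weights in the order $\gamma_m,\dots,\gamma_1$. Since $\Lambda_{ii}\le\lambda_{n-1}$, its matrices are doubly stochastic and have the stated diagonals.

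On $[s_{j-1},s_j]$ we have $h(s)\ge e^{-1/5}h(s_{j-1})\ge\frac45h(s_{j-1})$. Therefore

$$\sum_{j=1}^m\gamma_jh(s_{j-1})\le\frac54\ell.\tag{8}$$

At most $5\chi\ln(1/\theta)+1$ weights equal $1/(5\lambda_{n-1})$. Every other weight contributes $\rho$ to (8), so there are at most $5\ell/(4\rho)\le2\ell^2\sigma_c^2/\nu$ of them.

Let $\mathbf B_j=\prod_{l\le j}(\mathbf I-\gamma_l\boldsymbol\Lambda)$. Its $i$-th eigenvalue lies in $[0,e^{-s_j\lambda_i}]$. If $\boldsymbol\eta_j$ is the error in the round with weight $\gamma_j$, then (5) gives

$$\mathbf x=\mathbf B_m\mathbf y-\sum_{j=1}^m\gamma_j\mathbf B_{j-1}\boldsymbol\Lambda\boldsymbol\eta_j .$$

The errors are uncorrelated across nodes and rounds, and they are uncorrelated with $\mathbf y$. Hence

$$D(\mathbf x)\le\theta^2D(\mathbf y)+\sigma_c^2\sum_j\gamma_j^2h(s_{j-1})^2 .$$

By (8) and $\gamma_jh(s_{j-1})\le\rho$, the last term is at most $\nu$. ∎

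The spectral gap enters the first term of this round count only through $\ell$. We now show that $\ell$ can be bounded uniformly over all graphs.

**Lemma III.3 (Bounded length).**

*(a) Every $\boldsymbol\Lambda$ satisfies $\ell\le2+\frac12\sqrt{\ln\chi}$.*

*(b) Let $\boldsymbol\Lambda_T$ and $\boldsymbol\Lambda_{\mathcal G}$ be the unweighted Laplacians of a spanning tree and of $\mathcal G$. Then $\boldsymbol\Lambda=\boldsymbol\Lambda_T+\frac1n\boldsymbol\Lambda_{\mathcal G}$ satisfies $\ell\le5$ and $\chi\le6n^3$.*

*Proof.* (a) Since $h\le\lambda_{n-1}$, the interval $[0,1/\lambda_{n-1}]$ contributes at most $1$. For $s\ge1/\lambda_1$ we have $h(s)\le\lambda_1e^{-s\lambda_1}$, so this range also contributes at most $1$. Finally, $\int_0^\infty s\,h(s)^2ds\le1/4$. By Cauchy–Schwarz, the remaining interval contributes at most $\frac12\sqrt{\ln\chi}$.

(b) We first show that $\lambda_i\ge i^2/(2n^2)$. Estimates of this kind are classical [20], and we include a short proof.

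A depth-first tour of the tree lists $2n-1$ vertices, visits every vertex, and crosses every tree edge twice. Reading a vector $\phi\in\mathbb R^n$ along the tour gives a vector $\tilde\phi$ on a path with $2n-1$ vertices. This map is linear and satisfies $\|\tilde\phi\|\ge\|\phi\|$. The Laplacian quadratic form of the path at $\tilde\phi$ equals $2\phi^T\boldsymbol\Lambda_T\phi\le2\phi^T\boldsymbol\Lambda\phi$. The Courant–Fischer theorem therefore gives

$$2\lambda_i\ge4\sin^2\frac{\pi i}{2(2n-1)}\ge\frac{i^2}{n^2}.$$

Also $\operatorname{tr}\boldsymbol\Lambda\le3n$, and hence $\chi\le6n^3$.

Using $\lambda e^{-2s\lambda}\le1/(2es)$ and $\lambda^2e^{-s\lambda}\le4/(es)^2$, we obtain the two bounds

$$h(s)^2\le\frac3{2es},\qquad h(s)^2\le\frac4{e^2s^2}\cdot\frac1n\sum_{i\ge1}e^{-si^2/(2n^2)}\le\frac4{e^2s^2}\sqrt{\frac\pi{2s}} .$$

The first gives $\int_0^1h\le1.5$, and the second gives $\int_1^\infty h\le3.3$. ∎

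### B. Main Analysis

We begin with the lower bound. Suppose that $\kappa\ge3$ and

$$\sqrt\varepsilon\le\min\Big\{\frac R4,\ \frac{\zeta}{5120\,\mu}\Big\}.\tag{9}$$

The *hard instance* has $p=1$, initial point $-R$, independent $\mathcal N(0,\sigma_g^2)$ gradient errors, and

$$f_i'(x)=2\mu x+\mu|x|-\zeta z_i,\qquad z_i=\frac{2i-n-1}{n-1}.\tag{10}$$

The slopes of $f_i'$ are $\mu$ and $3\mu$. Moreover, $|z_i|\le1$, $\sum_iz_i=0$ and $\|\mathbf z\|^2\ge n/3$. Thus $x^\star=0$ and Assumptions II.1 and II.2 hold. For now, $\mathcal T_c$ is any operator satisfying Assumption II.3.

We impose a requirement weaker than $\varepsilon$-accuracy: some deterministic convex combination $\hat x$ of $\bar x_0,\dots,\bar x_K$ satisfies

$$|\mathbb E\hat x-x^\star|\le\sqrt\varepsilon.\tag{11}$$

Dividing the gradients and their errors by $2\mu$, and multiplying the steplengths by $2\mu$, changes neither the iterates nor $u$ and $v$. In all lower bound proofs we therefore take $\mu=1/2$, so that $\alpha_k\in[0,1]$. We set

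$$r=2\sqrt\varepsilon,\qquad e_k=|\mathbf x_k|_1,\qquad\text{so that}\qquad u=\frac{4\zeta}r,\qquad v=\frac{16\sigma_g^2}{nr^2}.$$

The next three lemmas assume (9)–(11). The first shows that a small bias forces the local iterates to be accurate along a whole stretch of the run.

**Lemma III.4 (Accurate stretch).** *After discarding a final part of the schedule if necessary, $e_K\le r$, and there is an interval $\mathcal I=\{k_0,\dots,K-1\}$ such that*

$$\frac12\le\sum_{k\in\mathcal I}\alpha_k\le2,\qquad\sum_{k\in\mathcal I}\alpha_ke_k\le4r,\qquad v\sum_{k\in\mathcal I}\alpha_k^2\le1024.\tag{12}$$

*Proof.* Consensus preserves the average, so

$$\bar x_{k+1}=(1-\alpha_k)\bar x_k-\frac{\alpha_k}{2n}\sum_i|x_{i,k}|-\alpha_k\bar\xi_k .$$

Let $\pi_k=\prod_{l=k}^{K-1}(1-\alpha_l)$, with $\pi_K=1$. Then $-\bar x_K=U+Z$, where

$$U=\pi_0R+\frac1{2n}\sum_{k<K}\alpha_k\pi_{k+1}\sum_i|x_{i,k}|\ge0,\qquad Z=\sum_{k<K}\alpha_k\pi_{k+1}\bar\xi_k.\tag{13}$$

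Since $e_0=R$ and $\pi_0+\sum_k\alpha_k\pi_{k+1}=1$, we get $-\mathbb E\bar x_K\ge\frac12\min_{k\le K}e_k$. The same inequality holds with any earlier average in place of $\bar x_K$, and hence with $\hat x$. By (11), some $e_k$ is at most $r$. We stop the schedule at that index, rename it $K$, and use (13) for this new horizon.

Now $\mathbb EU\le\mathbb E|\bar x_K|\le r$, and therefore $\mathbb E|Z|\le2r$. In particular, $\pi_0\le r/R\le1/2$. Let $k_0$ be the largest index with $\pi_{k_0}\le1/2$, so that $\pi_{k+1}>1/2$ for all $k\in\mathcal I$. Then

$$\tfrac12\le1-\pi_{k_0}\le\sum_{k\in\mathcal I}\alpha_k\le\alpha_{k_0}-\ln\pi_{k_0+1}\le2 .$$

The second claim in (12) follows from $\mathbb EU\le r$.

Every Gaussian variable $X$, whatever its mean, satisfies

$$\mathbb E|X|\ge\tfrac12\sqrt{\operatorname{Var}X}.\tag{14}$$

Hence $\frac{\sigma_g^2}{4n}\sum_{\mathcal I}\alpha_k^2\le\operatorname{Var}Z\le16r^2$, which is the third claim. ∎

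Define the *mass* of a set of iterations as the sum of their steplengths. Call an index $k\in\mathcal I\cup\{K\}$ *accurate* if $e_k\le32r$. A *window* is a set of iterations $\{k,\dots,k'-1\}$ for which $k$ and $k'$ are accurate and whose mass is at least

$$\tau=\frac{480r}{\zeta}=\frac{1920}u .$$

**Lemma III.5 (Many windows).** *There are $A\ge2^{-17}M(\varepsilon)$ pairwise disjoint windows.*

*Proof.* By (12), the inaccurate indices of $\mathcal I$ have mass at most $1/8$. By (9), $\tau\le3/8$. So the iterations from the first accurate index of $\mathcal I$ through $K-1$ form a window. This settles the case $v=0$.

Let $v>0$ and $\bar\alpha=8192/v$. By (12), the indices of $\mathcal I$ with $\alpha_k>\bar\alpha$ have mass at most $1/8$. The accurate indices with $\alpha_k\le\bar\alpha$ therefore have mass at least $1/4$.

List these indices in increasing order and cut the list into groups, closing a group as soon as its mass reaches $\tau$. Each group has mass at most $\tau+\bar\alpha$, so the number $B$ of groups satisfies

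$$B\ge\frac1{4(\tau+\bar\alpha)}\ge\frac{\min\{u,v\}}{40448}.$$

The first indices of successive groups delimit $B-1$ disjoint windows. We may thus take $A=\max\{1,B-1\}\ge(B+1)/3\ge2^{-17}M$. ∎

Fix a window $\{k,\dots,k'-1\}$. Let $\mathbf W_1,\dots,\mathbf W_m$ be its consensus matrices in chronological order, and set

$$\boldsymbol\Phi_j=\mathbf W_m\cdots\mathbf W_{j+1},\qquad\boldsymbol\Phi_m=\mathbf I .$$

Let $j(l)$ be the number of these rounds that precede gradient step $l$. Let $\psi(x)=x+|x|/2$, applied entrywise. Unrolling (4) with the help of (5) gives

$$\mathbf x_{k'}=\boldsymbol\Phi_0\mathbf x_k-\sum_{l=k}^{k'-1}\alpha_l\boldsymbol\Phi_{j(l)}\psi(\mathbf x_l)+\mathbf Y,\tag{15}$$

where

$$\mathbf Y=\sum_{l=k}^{k'-1}\alpha_l\boldsymbol\Phi_{j(l)}(\zeta\mathbf z-\boldsymbol\xi_l)+\sum_{j=1}^m(\boldsymbol\Phi_{j-1}-\boldsymbol\Phi_j)\boldsymbol\eta_j.\tag{16}$$

Let $V_i=\sum_{j=1}^m\sum_{i'=1}^n(\boldsymbol\Phi_{j-1}-\boldsymbol\Phi_j)_{ii'}^2$. This is the sum of the squared coefficients of the communication errors in $Y_i$.

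**Lemma III.6 (Every window mixes).** *In every window, $|\mathbf Y|_1\le70r$, and some $j^*$ satisfies $\mathbf z^T(\mathbf I-\boldsymbol\Phi_{j^*})\mathbf z>n/6$. Consequently $m\ge1$ and*

$$\frac1n\sum_i\sqrt{V_i}\ge\frac1{12\sqrt m}.\tag{17}$$

*Proof.* The matrices $\boldsymbol\Phi_j$ are doubly stochastic, and $|\psi(x)|\le\frac32|x|$. By (15) and (12),

$$|\mathbf Y|_1\le e_{k'}+e_k+\frac32\sum_{l\in\mathcal I}\alpha_le_l\le70r .$$

If no $j^*$ existed, then $\mathbf z^T\boldsymbol\Phi_j\mathbf z\ge n/6$ for all $j$. This would give the contradiction

$$70r\ge\frac1n\mathbf z^T\mathbb E\mathbf Y=\frac\zeta n\sum_l\alpha_l\,\mathbf z^T\boldsymbol\Phi_{j(l)}\mathbf z\ge\frac{\zeta\tau}6=80r .$$

Write $\boldsymbol\Phi=\boldsymbol\Phi_{j^*}$. The $i$-th entry of $(\mathbf I-\boldsymbol\Phi)\mathbf z$ has absolute value at most $2(1-\Phi_{ii})$, so $\sum_i(1-\Phi_{ii})>n/12$. On the other hand, telescoping and Cauchy–Schwarz give

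$$1-\Phi_{ii}\le\sum_{j=1}^m\big|(\boldsymbol\Phi_{j-1}-\boldsymbol\Phi_j)_{ii}\big|\le\sqrt{mV_i}.$$

Summing over $i$ proves (17). ∎

**Theorem III.7 (Lower bound for every schedule).** *Let $\kappa\ge3$ and assume (9). Consider the hard instance, on any graph, with independent $\mathcal N(0,\sigma_c^2)$ communication errors. Every schedule that satisfies (11), and in particular every $\varepsilon$-accurate schedule, has*

$$N\ge c\,\frac{\sigma_c^2}{\varepsilon}\,M(\varepsilon),\qquad K\ge c\,\frac{\sigma_g^2}{\mu^2n\varepsilon}.$$

*Proof.* Truncating the schedule only decreases $K$ and $N$. By Cauchy–Schwarz and (12), $K\ge v/4096$.

In a window with $m$ rounds, $Y_i$ is Gaussian with variance at least $\sigma_c^2V_i$. Lemma III.6 and (14) yield

$$70r\ge|\mathbf Y|_1\ge\frac{\sigma_c}{24\sqrt m}.$$

So each window contains at least $\sigma_c^2/(1680r)^2$ rounds. Summing over the windows of Lemma III.5 completes the proof. ∎

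We next construct a matching schedule. It alternates runs of local gradient steps with the blocks of Lemma III.2.

**Theorem III.8 (A matching schedule).** *For every connected graph, every $\boldsymbol\Lambda$ as above and every $\varepsilon\le R^2/2$, there is an $\varepsilon$-accurate schedule with*

$$N\le C_\kappa\left[\frac{\ell^2\sigma_c^2}{\varepsilon}M(\varepsilon)+\chi\Big(M(\varepsilon)+\ln\frac{R^2}\varepsilon\Big)\ln\Big(2+\frac{\zeta+\sigma_g}{\mu\sqrt\varepsilon}\Big)\right],\tag{18}$$

$$K\le C_\kappa\left[\frac{\sigma_g^2}{\mu^2n\varepsilon}+\frac{\sigma_g^2}{\mu\zeta\sqrt\varepsilon}+\ln\frac{R^2}\varepsilon\right].\tag{19}$$

*Its matrices have the form $\mathbf I-\gamma\boldsymbol\Lambda$, with diagonal entries at least $4/5$.*

*Proof.* For a level $a>0$, let $\delta=\sqrt a/(6\kappa)$. We build a stage that takes any state with $E\le2a$ and $D\le\delta^2$ to a state with $E\le a$ and $D\le\delta^2/2$. These final bounds are the entry conditions for level $a/2$. Within the stage, $u$ and $v$ stand for $u(a)$ and $v(a)$.

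*Parameters.* The stage consists of $P$ cycles. Each cycle has $H$ gradient steps of length $\alpha=2/(\mu PH)$, followed by one consensus block. If $v\le u$, take

$$P=\lceil2\kappa+8v\rceil,\qquad H=1.$$

If $v>u$, take

$$P=\lceil12\kappa(u+2\kappa)\rceil,\qquad H=\Big\lceil\frac{8v}P+\frac{144\kappa^2nv}{P^2}\Big\rceil .$$

In both cases $P\ge2\kappa$ and $PH\ge8v$, which give

$$H\alpha\le\frac1L,\qquad\frac{\alpha\sigma_g^2}{\mu n}\le\frac a4.\tag{20}$$

Let $G=\zeta+L\sqrt{2a}\le\mu\sqrt a\,(u+2\kappa)$. We also have

$$(H-1)\alpha G\le\delta,\qquad\sqrt{H-1}\,\alpha\sigma_g\le\delta.\tag{21}$$

This is trivial in the first case. In the second it follows from $H\alpha G=2G/(\mu P)$ and $H\alpha^2\sigma_g^2=4nva/(P^2H)$.

For the block, use Lemma III.2 with

$$\nu=\frac{\delta^2}4,\qquad\theta=\frac{\delta/2}{2\sqrt a+(\zeta+\sigma_g)/L}.$$

*One cycle.* Suppose that a cycle starts with $E\le2a$ and $D\le\delta^2$. We claim that after $j\le H$ gradient steps,

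$$E\le2a,\qquad\sqrt D\le\delta+j\alpha G+\sqrt j\,\alpha\sigma_g.\tag{22}$$

Assume (22) for some $j<H$. By (21), $D\le9\delta^2=a/(4\kappa^2)$. By (6) and (20), the next step produces an error $E^+$ with

$$E^+-\frac a2\le(1-\alpha\mu)\Big(E-\frac a2\Big).\tag{23}$$

In particular, $E^+\le2a$. The bound on $D$ at step $j+1$ follows from (7) and the inequality $(b+\sqrt j\,w)^2+w^2\le(b+\sqrt{j+1}\,w)^2$ for $b,w\ge0$. This proves (22).

By (20) and (22), the input of the block satisfies $\sqrt D\le2\sqrt a+(\zeta+\sigma_g)/L$. The block leaves $E$ unchanged and returns $D\le\delta^2/2$. The same argument therefore applies to the next cycle.

*One stage.* Applying (23) to all $PH$ steps gives $E\le\frac a2+\frac32e^{-2}a\le a$, as required. The parameters satisfy

$$P\le C_\kappa M(a),\qquad PH\le C_\kappa\Big(1+v+\frac{nv}u\Big).$$

The number of rounds in each block is at most

$$\frac{288\kappa^2\ell^2\sigma_c^2}{a}+5\chi\ln\Big(24\kappa+\frac{12(\zeta+\sigma_g)}{\mu\sqrt a}\Big)+1 .$$

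*All stages.* Let $S=\lceil\log_2(R^2/\varepsilon)\rceil$, and run the levels $a_s=2^{s-1}\varepsilon$ for $s=S,\dots,0$. Initially $D=0$ and $E\le2a_S$. At the end, $E+D\le\varepsilon$.

Since $M(a_s)-1\le2^{1-s/2}(M(\varepsilon)-1)$, summing the round counts gives (18). The quantities $v(a_s)$ and $nv(a_s)/u(a_s)=\sigma_g^2/(\mu\zeta\sqrt{a_s})$ form geometric sequences, and summing them gives (19). ∎

**Corollary III.9 (Optimal cost).** *Let $\kappa\ge3$, assume (9), and suppose that*

$$\frac{\sigma_c^2}\varepsilon\ge n^3\,\ln\frac{R^2}\varepsilon\,\ln\Big(2+\frac{\zeta+\sigma_g}{\mu\sqrt\varepsilon}\Big).$$

*On every connected graph, the least number $N^\star$ of rounds in an $\varepsilon$-accurate schedule satisfies*

$$c\,\frac{\sigma_c^2}\varepsilon M(\varepsilon)\le N^\star\le C_\kappa\frac{\sigma_c^2}\varepsilon M(\varepsilon).$$

*If $\sigma_g,\sigma_c>0$ and all other parameters are fixed, then for all sufficiently small $\varepsilon$ the least cost lies between $c$ and $C_\kappa$ times*

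$$c_g\,\frac{\sigma_g^2}{\mu^2n\varepsilon}+c_c\,\frac{\zeta\sigma_c^2}{\mu\,\varepsilon^{3/2}}.$$

*Proof.* Combine Theorems III.7 and III.8, using the Laplacian of Lemma III.3(b). The displayed condition absorbs the second term of (18). If $\sigma_g>0$ and $\varepsilon$ is small, then $u\le M\le2u$ and the first term of (19) dominates. ∎

When $1\le v\le u$, the optimal number of rounds has order $\sigma_c^2\sigma_g^2/(\mu^2n\varepsilon^2)$. The two variances, which are added in (2), are thus multiplied in the cost.

A fixed mini-batch size $b$ replaces $v$ by $v/b$. It does not reduce the order of communication until $b$ exceeds $v/u=\sigma_g^2/(\mu n\zeta\sqrt\varepsilon)$.

If a consensus matrix $\mathbf W$ as in [1] is prescribed and may only be damped, take $\boldsymbol\Lambda=\mathbf I-\mathbf W$. By Lemma III.3(a), the leading term of (18) then loses a factor of at most $O(1+\ln\chi)$.

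We finally turn to Example 1. Its error vanishes at grid points, so we must show that a schedule cannot avoid the noise by steering the iterates there.

**Corollary III.10 (Probabilistic quantizer).** *Let $\kappa\ge3$ and $\sigma_g>0$, and let $\mathcal T_c$ be the quantizer of Example 1. Translate the hard instance so that $x^\star$ lies midway between two adjacent grid points. For all sufficiently small $\varepsilon$, depending on $n,\mu,\zeta,R,\sigma_g,\Delta$, the bounds of Theorem III.7 hold for every schedule that satisfies (11) and whose matrices have diagonal entries at least $4/5$.*

*Proof.* Use coordinates centered at $x^\star$. Lemmas III.4–III.6 and the bound on $K$ apply unchanged. The quantization error at input $x$ has variance $\sigma_c^2-x^2$ when $|x|\le\sigma_c$. For every $x$, its variance is therefore at least $\sigma_c(\sigma_c-|x|)$.

Call a window *short* if its mass is at most $\sigma_c/(8\zeta)$. By (12), at most $16\zeta/\sigma_c$ of the $A$ disjoint windows are not short. Since $M(\varepsilon)\to\infty$, at least half of them are short when $\varepsilon$ is small.

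Each consensus matrix can be written as $\mathbf W=\frac45\mathbf I+\frac15\mathbf P$ with $\mathbf P$ doubly stochastic. For every row vector $\mathbf a$ we have $\|\mathbf a\mathbf P\|\le\|\mathbf a\|$, and so

$$\|\mathbf a\mathbf W\|^2=\tfrac45\|\mathbf a\|^2+\tfrac15\|\mathbf a\mathbf P\|^2-4\|\mathbf a-\mathbf a\mathbf W\|^2\le\|\mathbf a\|^2-4\|\mathbf a-\mathbf a\mathbf W\|^2.\tag{24}$$

Consider the input of any round in a short window, and unroll it from the start of the window as in (15)–(16). At any node, the terms have the following bounds in expected absolute value.

- The initial state and the $\psi$ terms contribute at most $38nr$.
- The terms $\zeta\mathbf z$ contribute at most $\sigma_c/8$.
- The gradient errors contribute at most $\sigma_g(\sum_{\mathcal I}\alpha_l^2)^{1/2}\le8\sqrt n\,r$.
- The communication errors contribute at most $\sigma_c/2$, because their squared coefficients sum to at most $1/4$ by telescoping (24).

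For small $\varepsilon$ the total is at most $3\sigma_c/4$. Every communication error in a short window thus has second moment at least $\sigma_c^2/4$.

Let $X=Y_i-\mathbb EY_i$. Let $\Sigma$ be $\sigma_c^2V_i$ plus the variance of the gradient error terms in $Y_i$. All errors are uncorrelated, so $\mathbb EX^2\ge\Sigma/4$.

Given the past, each quantization error lies in an interval of length $2\sigma_c$. Hoeffding's lemma gives $\mathbb Ee^{sX}\le e^{s^2\Sigma/2}$ for all real $s$, and integrating the resulting tail bound gives $\mathbb EX^4\le16\Sigma^2$. If $\Sigma>0$, Hölder's inequality yields

$$\mathbb E|Y_i|\ge\frac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\frac{\sigma_c\sqrt{V_i}}{64}.$$

The resulting bound is trivial if $\Sigma=0$. By Lemma III.6, every short window contains at least $c\,\sigma_c^2/\varepsilon$ rounds. Summing over the short windows completes the proof. ∎

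## IV. Conclusion

For a fixed condition number $\kappa\ge3$ and small $\varepsilon$, we have determined the worst-case cost of S-NEAR-DGD under its best predetermined schedule. With both noises and heterogeneous objectives, it takes $\Theta(\varepsilon^{-3/2})$ rounds on every connected graph. The Appendix shows that error correction is what makes this exponent attainable.

The lower bound concerns the iteration (4). It does not cover schedules that adapt to the observed data or methods that feed additional stored vectors into the update. Its hard instance is not twice differentiable, so Lipschitz Hessians may allow a better rate. We have not matched the dependence on $\kappa$ or optimized the numerical constants.

## Appendix: Consensus without error correction

Variant Q.3 of [1] replaces the consensus round by $x_i\leftarrow w_{ii}x_i+\sum_{l\ne i}w_{il}q_l$, that is,

$$\mathbf x\ \mapsto\ \mathbf W\mathbf x+(\mathbf W-\operatorname{diag}\mathbf W)\boldsymbol\eta.\tag{25}$$

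We also allow the gradient term of iteration $k$, evaluated at $\mathbf x_k$, to be added after the rounds of that iteration. With one round and the matrix $(1-\gamma_k)\mathbf I+\gamma_k\mathbf W$, this is the recursion of [10] under one of its admissible noise models.

**Theorem A.1 (Lower bound without error correction).** *Under the hypotheses of Theorem III.7, with rounds (25) and either ordering, every schedule that satisfies (11) has*

$$N\ge c\,\frac{\sigma_c^2}{n\varepsilon}M(\varepsilon)^2 .$$

*On the path with nodes $1,\dots,n$ in order, it has $N\ge c\,n\sigma_c^2M(\varepsilon)^2/\varepsilon$.*

*Proof.* A round now changes the average by $\frac1n\sum_i(1-w_{ii})\eta_i$. In either ordering, the rounds of iteration $k$ add independent centered Gaussian terms to $Z$ in (13), with the factor $-\pi_{k+1}$. Lemmas III.4 and III.5 remain valid with the same proofs. The bound $\operatorname{Var}Z\le16r^2$ now also gives

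$$\sum_{\text{rounds in }\mathcal I}\ \sum_i(1-w_{ii})^2\le\frac{64n^2r^2}{\sigma_c^2}.\tag{26}$$

In (16), only the coefficients of the communication errors change. These errors have mean zero, so the first two conclusions of Lemma III.6 still hold. In particular, each window has an index $j^*$ with $\mathbf z^T(\mathbf I-\boldsymbol\Phi_{j^*})\mathbf z>n/6$.

Let $\omega=\max_{(i,l)\in\mathcal E}|z_i-z_l|$. Since $\mathbf I-\boldsymbol\Phi_{j^*}=\sum_{j>j^*}\boldsymbol\Phi_j(\mathbf I-\mathbf W_j)$, we obtain

$$\frac n6<\sum_{j=1}^m n\,|(\mathbf I-\mathbf W_j)\mathbf z|_1\le\omega\sum_{j=1}^m\operatorname{tr}(\mathbf I-\mathbf W_j).$$

Sum this over the $A$ disjoint windows. The resulting sum has at most $nN$ terms of the form $1-w_{ii}$, so Cauchy–Schwarz and (26) give

$$\Big(\frac{An}{6\omega}\Big)^2\le nN\cdot\frac{64n^2r^2}{\sigma_c^2},\qquad\text{that is,}\qquad N\ge\frac{\sigma_c^2A^2}{48^2\,\omega^2nr^2}.$$

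Finally, $\omega\le2$ on every graph, and $\omega=2/(n-1)\le4/n$ on the path. ∎

When $\sigma_g,\sigma_c>0$, this gives $N=\Omega(\varepsilon^{-2})$. Within our class of schedules, the rate $T^{-1/2}$ of [9], [10] therefore cannot be improved, even with consensus-only rounds.
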